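# Semiparametric Discriminant Analysis with Unknown Axes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the transnormal model of Lin & Jeon (2003), the classes become normal after unknown monotone transformations of the $d$ coordinates. Unlike the normal model, it is not preserved by a linear change of variables. We study its affine closure, in which the axes along which the transformations act are also unknown. For a fixed number of classes, and latent parameters that are bounded and bounded away from degeneracy, an affine-invariant rank procedure estimates the posterior probabilities from $n$ observations with Kullback–Leibler risk $O(d^2n^{-1}\log n)$. The transformations need not be smooth and the predictors need not have moments. For two classes the bound is minimax up to the logarithm, even if the classes are known to be normal. Computational speed, however, is lost. If the shortest vector problem for lattices is hard for quantum computers to approximate within polynomial factors, no polynomial-time procedure has a risk bound polynomial in $d$ and decreasing as a power of $n$. Without that assumption, we show for a regular submodel and $d\ge 1/\varepsilon$ that the number or precision of statistical queries needed to reach risk $\varepsilon$ is exponential in $1/\varepsilon$. For Kullback–Leibler risk, polynomial logistic regression attains this exponent up to a factor $\log d$.

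*Some key words:* Affine invariance; Distribution quantile; Minimax risk; Monotone transformation; Projection pursuit; Semiparametric discriminant analysis; Statistical query.

## 1. INTRODUCTION

Lin & Jeon (2003) showed that normal-theory discriminant analysis can be enlarged by unspecified monotone transformations while keeping parametric accuracy and fast computation. Their model and its relatives have since been studied in high dimensions by Han et al. (2013), Zhao & Wegkamp (2014), Mai & Zou (2015) and Cai & Zhang (2021), and for clustering by Zhang et al. (2026). In all this work the transformations act on the observed coordinates. The affine invariance of linear and quadratic discriminant analysis is thereby lost: replacing two predictors by their sum and difference usually destroys the model. Unknown axes appear in independent component discriminant analysis (Amato et al., 2003) and copula component analysis (Ma & Sun, 2007), but we know of no parametric-rate guarantee for classification when the axes and the transformations are both arbitrary.

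We ask what it costs to restore affine invariance. For two classes with bounded, well-conditioned latent parameters, the cost in worst-case accuracy is at most a logarithmic factor relative to quadratic discriminant analysis. The cost in computation is superpolynomial under a standard assumption about lattice problems, and unconditionally so for procedures based on statistical queries.

The model is defined in §2. In §3 we give the procedure, a risk bound that remains valid when the model is false, and lower bounds. Computation is treated in §4, and §5 lists what remains unresolved. Proofs are in the appendices.

## 2. THE AFFINE TRANSNORMAL MODEL

### 2.1. Notation

The training data $(x^i,y^i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\sim P$, with $X\in R^d$ and $Y\in\{1,\dots,K\}$. When $K=2$ the labels are written $\pm1$. Let $p(k\mid x)=\mathrm{pr}(Y=k\mid X=x)$ and let $\psi_B$ be the Bayes rule. An estimate $\hat p$ and a rule $\psi$ are judged by

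$$L(\hat p)=E\sum_k p(k\mid X)\log\frac{p(k\mid X)}{\hat p(k\mid X)},\qquad R(\psi)=\mathrm{pr}\{\psi(X)\ne Y\}-\mathrm{pr}\{\psi_B(X)\ne Y\},$$

with the training data held fixed. We write $EL$ and $ER$ for the averages over training data. If $\psi$ selects a class maximising $\hat p$, Pinsker's inequality gives

$$R(\psi)\le E\sum_k|p(k\mid X)-\hat p(k\mid X)|\le\{2L(\hat p)\}^{1/2}.\tag{1}$$

A number $M\ge3$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$, and $|\cdot|$ is the Euclidean norm.

### 2.2. The model

**Definition 1.** The pair $(X,Y)$ is *affine transnormal of order* $m\le d$ if there are an $m\times d$ matrix $W$ of rank $m$, with rows $w_j^T$, and strictly increasing functions $g_j$, each defined on a set carrying the distribution of $w_j^TX$, such that $Z=(g_1(w_1^TX),\dots,g_m(w_m^TX))$ has the following properties:

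(i) $Y$ and $X$ are conditionally independent given $Z$;

(ii) given $Y=k$, $Z\sim N(\mu_k,\Sigma_k)$.

The main case is $m=d$. Then (i) is automatic, and the model consists of all invertible linear images of the model of Lin & Jeon. Smaller $m$ allows dimension reduction as well.

Write $\pi_k=\mathrm{pr}(Y=k)$ and $\theta=(\pi_k,\mu_k,\Sigma_k)_{k\le K}$. For $\kappa\ge3$, let $\Theta$ be the compact convex set on which, for all $j$ and $k$,

$$\pi_k\ge\frac1{MK},\qquad|\mu_{kj}|\le M,\qquad\frac1M\le(\Sigma_k)_{jj}\le M,\qquad\lambda_{\min}(\Sigma_k)\ge\frac1\kappa.\tag{2}$$

Let $\mathcal P(d,m,K,\kappa)$ be the class of distributions in Definition 1 with $\theta\in\Theta$. Nothing further is required of $W$ or $g$.

### 2.3. Relationship with projection pursuit

With two classes and equal latent covariances, the log odds have the form $\beta_0+\sum_j\beta_jg_j(w_j^Tx)$. This is a projection pursuit model (Friedman & Stuetzle, 1981) with monotone ridge functions. If only this form were assumed, the problem would contain monotone binary regression, which has a nonparametric rate.

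Normality of the classes ties each ridge function to its direction. Let $F_w$ be the distribution function of $w^TX$ with the classes pooled, and let $H_j$ be that of the mixture $\sum_k\pi_kN\{\mu_{kj},(\Sigma_k)_{jj}\}$. Since $Z_j\sim H_j$,

$$Z_j=H_j^{-1}\circ F_{w_j}(w_j^TX)\quad\text{almost surely}.\tag{3}$$

This is the quantile identity used by Lin & Jeon (2003, §3.4), applied to a projection.

For $u\in(0,1)^m$, let $q_\theta(k\mid u)$ be the normal-theory posterior probability of class $k$, under $\theta$, at the point with coordinates $H_j^{-1}(u_j)$. Put

$$p_{W,\theta}(k\mid x)=q_\theta\{k\mid F_{w_1}(w_1^Tx),\dots,F_{w_m}(w_m^Tx)\},\qquad L^*(P)=\inf L(p_{W,\theta}).$$

The infimum is over $\theta\in\Theta$ and all $W$ for which every $F_{w_j}$ is continuous; it is infinite if there is no such $W$. These definitions make sense for any $P$. By (3), $L^*(P)=0$ on $\mathcal P(d,m,K,\kappa)$.

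## 3. THE CLASSIFICATION PROCEDURE

### 3.1. Averaging over orderings

The axes are not always identifiable, as the case of linear $g_j$ shows, and we do not estimate them. Once $F_w$ is replaced by ranks, a direction matters only through the order in which it places the observations. We average over these orders.

Let $x$ be the point to be classified, and put $N=n+1$ and $x^N=x$.

*Step 1.* List the distinct rank vectors of $(w^Tx^1,\dots,w^Tx^N)$ as $w$ ranges over the directions that give no ties. Add the constant vector with entries $(N+1)/2$, so that the list is never empty.

*Step 2.* Fix $\Theta_N\subset\Theta$ such that each point of $\Theta$ is within $N^{-4}$, in every coordinate, of a point of $\Theta_N$. A grid gives such a set with $\log|\Theta_N|\le CKm^2\log N$. A *candidate* $\gamma$ consists of $m$ vectors $r_1,\dots,r_m$ from the list and a point $\theta\in\Theta_N$. It assigns to observation $i$ the probabilities

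$$p_\gamma(k\mid i)=q_\theta\Big\{k\ \Big|\ \frac{r_1(i)}{N+1},\dots,\frac{r_m(i)}{N+1}\Big\}.$$

*Step 3.* With $\ell_t(\gamma)=\prod_{i\le t}p_\gamma(y^i\mid i)$ and $\ell_0=1$, define

$$\hat p_t(k\mid i)=\frac{\sum_\gamma\ell_t(\gamma)p_\gamma(k\mid i)}{\sum_\gamma\ell_t(\gamma)},\qquad\hat p(k\mid x)=\frac1N\sum_{t=0}^n\hat p_t(k\mid N).\tag{4}$$

The rule $\hat\psi$ selects a class maximising $\hat p(k\mid x)$.

An invertible affine map of the predictors leaves the list unchanged, so the procedure is affine invariant. Formula (4) is a progressive mixture (Barron, 1987; Catoni, 2004). The use of a prior that depends symmetrically on the training and test predictors follows Catoni (2007), and linearly induced orderings were counted by Cover (1967).

### 3.2. Accuracy

Put

$$\delta_n=(md+K\kappa^2m^2)\,n^{-1}\log n.$$

Appendix 1 establishes the following bound.

**Theorem 1.** *If $n\ge K\kappa^2m^2$, then for every distribution $P$,*

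$$EL(\hat p)\le\{L^*(P)^{1/2}+C\delta_n^{1/2}\}^2.$$

*In particular, $EL(\hat p)\le C\delta_n$ and $ER(\hat\psi)\le C\delta_n^{1/2}$ uniformly over $\mathcal P(d,m,K,\kappa)$.*

The procedure treats all $K$ classes at once. When the model is false, it competes with the best approximation of the form $p_{W,\theta}$.

For two classes there is a consequence for unequal costs. Write $p$ and $\hat p$ for the probabilities of the positive class, and let false positives and false negatives cost $t$ and $1-t$. Thresholding $\hat p$ at $t$ has excess cost $R_t=E\{|p-t|\,1(t\text{ lies between }p\text{ and }\hat p)\}$. Hence $\int_0^1R_t\,dt=E(p-\hat p)^2/2\le L(\hat p)/4$. Under the model, the expected excess cost averaged over $t$ is therefore $O(\delta_n)$.

Linearity of the projections enters the proof only through the length of the list. If the functions $w^Tx$ are replaced by any countable family that induces at most $\Pi$ orderings of $N$ points, the theorem holds with $m\log(1+\Pi)$ in place of $md\log n$.

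### 3.3. Lower bounds

The next two results are proved in Appendix 2.

**Theorem 2.** *Let $2\le m\le d$. For every procedure,*

$$\sup ER\ge c\min\{1,(md/n)^{1/2}\},\qquad\sup EL\ge c\min(1,md/n),$$

*where the suprema are over those members of $\mathcal P(d,m,2,\kappa)$ in which both classes are normal.*

Thus, for two classes and bounded $\kappa$, Theorem 1 is optimal up to a factor $\log n$ for $L$ and $(\log n)^{1/2}$ for $R$. The least favourable classes here are close together. When the classes are kept apart the misclassification rate improves, through a margin argument of the kind introduced by Mammen & Tsybakov (1999).

**Theorem 3.** *Consider the members of $\mathcal P(d,m,2,\kappa)$ with $\Sigma_+=\Sigma_-$ and latent Mahalanobis distance at least 1. If $n\ge2\kappa^2m^2$, then $ER(\hat\psi)\le C\delta_n^{2/3}$ on this class. If $m<d$, every procedure has*

$$\sup ER\ge c\min[1,\{(d-m)/n\}^{2/3}]$$

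*on the same class.*

## 4. COMPUTATION

### 4.1. An example

The number of candidates in (4) is $n^{O(md+Km^2)}$, which is polynomial in $n$ only for fixed dimension. The difficulty is not peculiar to our procedure, and it does not come from irregular transformations.

**Definition 2.** A member of $\mathcal P(d,d,2,M)$ is *regular* if:

(i) $\Sigma_+=\Sigma_-$, and both its largest eigenvalue and the latent Mahalanobis distance are at most $M$;

(ii) the singular values of $W$ lie in $[1/M,M]$;

(iii) each $g_j$ is differentiable on $R$, with $g_j(0)=0$ and $1/M\le g_j'\le M$.

Fix $b,\sigma,\omega>0$ with $\rho=1/(2\sigma\omega)\le1$. Let $Y$ be uniform on $\{-1,+1\}$, and let $\xi\sim N(0,1)$ and $\Xi\sim N(0,I_{d-1})$, all three independent. For a phase $\alpha$, put

$$T_\alpha(t)=t+\sigma\sin\{t/(2\sigma)+\alpha\},\qquad X=(T_\alpha(bY+\xi),\,\Xi).\tag{5}$$

For a unit vector $s$, let $P_s$ be the law of $(X,Y)$ when $\alpha=\omega s^T\Xi$. Let $P_0$ be the law when $\alpha$ is uniform on $[0,2\pi)$ and independent of everything else.

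Each $P_s$ is affine transnormal. Take

$$W=\begin{pmatrix}\rho&s^T\\0&I\end{pmatrix},\qquad Z=W\begin{pmatrix}bY+\xi\\ \Xi\end{pmatrix}.$$

The first coordinate of $WX$ is $Z_1+(2\omega)^{-1}\sin(\omega Z_1)$, and the others are $Z_2,\dots,Z_d$. Only $g_1$ is nonlinear, and $2/3\le g_1'\le2$. The latent covariance $WW^T$ has two eigenvalues with product $\rho^2$ and sum $2+\rho^2$, and the rest equal one. All therefore lie in $[\rho^2/3,3]$. In particular, $P_s$ is regular when $b=\rho=1$.

Under $P_s$ the oscillation in (5) can be undone, so the Bayes error is exactly $\Phi(-b)$. Under $P_0$ it is noise, and the Bayes error is larger. An accurate classifier can therefore be used to tell $P_s$ from $P_0$.

Oscillation in a hidden direction is an established source of computational difficulty; see Diakonikolas et al. (2017), Bubeck et al. (2019), Bruna et al. (2021) and Song et al. (2021). The point of (5) is that the oscillation fits inside a monotone transformation while the latent classes stay exactly normal.

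### 4.2. Polynomial-time procedures

We use a standard assumption of lattice-based cryptography.

**Assumption 1.** No polynomial-time quantum algorithm approximates the length of the shortest nonzero vector of every lattice to within a factor polynomial in the dimension.

The running time of a procedure includes reading the training data and classifying a new point. Real numbers are handled as in Bruna et al. (2021). The following theorem is proved in Appendix 3.

**Theorem 4.** *Suppose that Assumption 1 holds.*

(a) *There is $c>0$ such that no procedure running in time polynomial in $d$ has $ER\le c/d$ for all large $d$ and all regular $P$. Hence, whatever the positive constants $A$ and $a$, no procedure running in time polynomial in $(n,d)$ has $ER$ or $EL$ bounded by $Ad^An^{-a}$ over the regular class.*

(b) *For each $\eta\in(0,1/4)$ there is $C_\eta$ with the following property. No procedure running in time polynomial in $d$ has expected misclassification probability at most $1/2-\eta$ for all large $d$ and all members of $\mathcal P(d,d,2,C_\eta d)$ with $\Sigma_+=\Sigma_-$ and Bayes error at most $\eta$.*

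In the setting of (b), Theorem 1 comes within $\eta$ of the Bayes error using $O(d^4\log d)$ observations, for fixed $\eta$.

### 4.3. Statistical queries

A statistical query procedure (Kearns, 1998) adaptively requests the expectations of $T$ functions $f(X,Y)$ with values in $[-1,1]$. Each answer is guaranteed only to be within a tolerance $\tau$ of the truth. This framework covers many methods based on moments, quantiles or gradient steps, with $\tau^{-2}$ playing the part of the sample size. For such procedures no unproved assumption is needed.

**Theorem 5.** (a) *There are $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $d\ge1/\varepsilon$. Suppose that a statistical query procedure achieves $R\le\varepsilon$ with probability at least $2/3$, for every regular $P$ and all admissible answers. Then*

$$T/\tau^2\ge\exp(c/\varepsilon).$$

*The same holds with $L$ in place of $R$.*

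(b) *For $\varepsilon\in(0,1/2)$, logistic regression on the monomials of degree at most $\lceil C/\varepsilon\rceil$, fitted by projected gradient descent, achieves $L\le\varepsilon$ for every regular $P$, with $T$ and $1/\tau$ at most $(d/\varepsilon)^{C/\varepsilon}$. Run on data, it achieves $EL\le\varepsilon$ with at most $(d/\varepsilon)^{C/\varepsilon}$ observations and arithmetic operations.*

The proof is in Appendix 4. For example, at $d=\lceil1/\varepsilon\rceil$, Theorem 1 reaches $EL\le\varepsilon$ with $O\{\varepsilon^{-3}\log(1/\varepsilon)\}$ observations. The smallest value of $\log(T/\tau^2)$ sufficient for $L\le\varepsilon$ lies between $c/\varepsilon$ and $C\varepsilon^{-1}\log(1/\varepsilon)$.

## 5. DISCUSSION

The two virtues of the method of Lin & Jeon (2003) have different sources. Its accuracy comes from the quantile identity (3), which remains usable when the axes are unknown. Its speed depends on knowing the axes, and in (5) a single unknown axis is enough to remove it in the senses of Theorems 4 and 5. These are worst-case statements, and do not preclude fast methods when the departures from normality are visible in low-order moments.

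Three questions are not settled here. We do not know whether the logarithm in Theorem 1 is necessary. The proof of Theorem 2 uses unequal covariances, and a smaller power of $d$ may be attainable when they are equal. Finally, the exponent $2/3$ in Theorem 3 is shown to be optimal only for $m<d$. For $m=d$ the model constrains the whole distribution of $X$, and another procedure might do better.

## APPENDIX 1

### Proof of Theorem 1

Fix $\theta\in\Theta$ and a matrix $W$ with continuous $F_{w_j}$. Regard $(x^N,y^N)$ as a further independent observation, and let $r_j$ be the rank vector induced by $w_j$. There are almost surely no ties, so each $r_j$ is in the list. Define

$$z_j=H_j^{-1}\circ F_{w_j}(w_j^Tx^1),\qquad\hat z_j=H_j^{-1}\{r_j(1)/(N+1)\},\qquad e=\hat z-z.$$

**Lemma A1.** *Whatever the dependence among the projections,*

$$E\{(m+|z|^2+|e|^2)|e|^2\}\le Cm^2N^{-1}\log N.$$

*Proof.* Let $\Lambda=\log\{H_j/(1-H_j)\}$, so that $\Lambda'=H_j'/(1-H_j)+H_j'/H_j$. Each of these two ratios lies between the least and greatest of the corresponding ratios for the normal components. Apply the usual bounds on Mills' ratio together with (2), using the first ratio for the lower bound when $t\ge0$ and the second when $t\le0$. This gives

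$$c(1+|t|)\le\Lambda'(t)\le C(1+|t|),\qquad|\Lambda(0)|\le C.\tag{A1}$$

On integrating,

$$|\Lambda(t)-\Lambda(t')|\ge c(1+|t|+|t'|)|t-t'|,\qquad ct^2-C\le|\Lambda(t)|\le C(1+t^2).\tag{A2}$$

Write $r=r_j(1)$, $r'=N+1-r$ and $i=\min(r,r')$. The rank $r$ is uniform, so $E(1/i)\le CN^{-1}\log N$. Given $r$, the variable $H_j(z_j)$ has the beta distribution with parameters $(r,r')$. Hence $\Lambda(z_j)-\Lambda(\hat z_j)$ is distributed as $\log(G_r/r)-\log(G'_{r'}/r')$, with independent gamma variables of shapes $r$ and $r'$.

The mean of $\log(G_r/r)$ is $O(1/r)$, its variance is $O(1/r)$ and its fourth cumulant is $O(1/r^3)$. Thus $\zeta=i^{1/2}\{\Lambda(z_j)-\Lambda(\hat z_j)\}$ satisfies $E(\zeta^4\mid r)\le C$. By (A2),

$$(1+z_j^2+\hat z_j^2)e_j^2\le C\zeta^2/i.\tag{A3}$$

Since $e_j^2\le2(z_j^2+\hat z_j^2)$, it follows that $E(e_j^2+e_j^4)\le CN^{-1}\log N$.

It remains to bound $E(z_l^2e_j^2)$. We have $|\Lambda(\hat z_j)|=\log\{(N+1-i)/i\}$, so (A2) gives $1+\log(N/i)\le C(1+\hat z_j^2)$. Put $v=Ne_j^2$. By (A3),

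$$v\le\frac{CN\zeta^2}{i(1+\hat z_j^2)},\qquad\log(1+v)\le C(1+\hat z_j^2)(1+\zeta^2).$$

Therefore $E\{v\log(1+v)\}\le CNE(1/i)\le C\log N$. Also $E\exp(cz_l^2)\le C$ for small $c$, because $z_l\sim H_l$. Young's inequality $av\le\exp(a)+v\log(1+v)$, with $a=cz_l^2$, now gives $E(z_l^2e_j^2)\le CN^{-1}\log N$. Sum over $j$ and $l$, and use $|e|^4\le m\sum_je_j^4$. ∎

*Replacing distribution functions by ranks.* Define

$$a_k(z)=\log\pi_k-\tfrac12\log\det\Sigma_k-\tfrac12(z-\mu_k)^T\Sigma_k^{-1}(z-\mu_k).$$

Let $p^*$ and $\tilde p$ be the probability vectors proportional to $\exp a_k(z)$ and $\exp a_k(\hat z)$. Then $p^*=p_{W,\theta}(\cdot\mid x^1)$. Put $D_k=a_k(\hat z)-a_k(z)$ and $D=\max_k|D_k|$. Since $D\le C\kappa|e|(m^{1/2}+|z|+|e|)$, Lemma A1 gives

$$ED^2\le C\kappa^2m^2N^{-1}\log N.\tag{A4}$$

By Hoeffding's lemma,

$$\log(p_k^*/\tilde p_k)=-D_k+\log\sum_lp_l^*\exp(D_l)\le-D_k+\sum_lp_l^*D_l+D^2/2.$$

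Given all the predictors, $y^1$ has law $p(\cdot\mid x^1)$. The conditional mean of the right-hand side at $k=y^1$ is thus at most $D\sum_k|p_k^*-p(k\mid x^1)|+D^2/2$. The Cauchy–Schwarz and Pinsker inequalities yield

$$E\log\{p(y^1\mid x^1)/\tilde p_{y^1}\}\le\{L(p_{W,\theta})^{1/2}+(ED^2/2)^{1/2}\}^2.\tag{A5}$$

*Moving to the grid.* Hold the ranks fixed and move $\theta$ along a segment of $\Theta$, by at most $\eta$ in each coordinate. Each $H_j$ changes by at most $CK\eta$, uniformly. Along the segment, (A1) and (A2) give $H_j'(\hat z_j)\ge c/N$ and $|\hat z|\le C(m\log N)^{1/2}$. Hence $\hat z$ moves by at most $Cm^{1/2}KN\eta$, and $a_k(\hat z)$ changes by at most

$$C\eta\{\kappa mKN(\log N)^{1/2}+K+\kappa^2m^2\log N\}\le CN^3\eta,$$

where we have used $K\kappa^2m^2\le N$. Take $\eta=N^{-4}$, and let $\gamma^*$ consist of $r_1,\dots,r_m$ and a grid point within $\eta$ of $\theta$. Then

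$$|\log p_{\gamma^*}(k\mid1)-\log\tilde p_k|\le C/N.\tag{A6}$$

*Averaging.* The ordering induced by $w$ is constant on each cell of the arrangement of the $J=N(N-1)/2$ hyperplanes $w^T(x^i-x^l)=0$. There are at most $(J+1)^d$ cells, so the list has at most $N^{2d}$ members. The number $\Gamma$ of candidates therefore satisfies $\log\Gamma\le C(md+Km^2)\log N$.

Permuting the observations permutes the entries of all the rank vectors in the same way. Exchanging observations $t+1$ and $N$ thus shows that $\hat p_t(y^N\mid N)$ and $\hat p_t(y^{t+1}\mid t+1)$ have the same distribution. Moreover,

$$\prod_{t=0}^n\hat p_t(y^{t+1}\mid t+1)=\Gamma^{-1}\sum_\gamma\ell_N(\gamma)\ge\Gamma^{-1}\ell_N(\gamma^*).$$

By Jensen's inequality and exchangeability,

$$E\{-\log\hat p(y^N\mid x^N)\}\le N^{-1}E\log\Gamma+E\{-\log p_{\gamma^*}(y^1\mid1)\}.$$

Subtract $E\{-\log p(Y\mid X)\}$, apply (A4)–(A6), and take the infimum over $(W,\theta)$. This proves the first assertion. The others follow from (1) and (3). ∎

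## APPENDIX 2

### Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $a=\lfloor m/2\rfloor$ and $q=a(d-a)\ge md/6$. Let $S$ be symmetric, with $S_{jk}=\pm1$ for $j\le a<k$ and with zero diagonal blocks. Take equal priors, negative class $N(0,I)$ and positive class $N(0,I+tS)$, where $t=c_1\min(n^{-1/2},q^{-1/2})$ and $c_1$ is a small absolute constant. The matrix $tS$ has rank at most $m$ and Frobenius norm at most $1/2$. Choosing $W$ with orthonormal rows whose span contains the range of $S$ shows that this distribution belongs to $\mathcal P(d,m,2,\kappa)$.

Let $\lambda_S$ be the likelihood ratio of the two classes, and let $E_-$ denote expectation under $N(0,I)$. The products $x_jx_k$, $j\le a<k$, are orthonormal, and $E_-(\lambda_Sx_jx_k)=tS_{jk}$. Hence

$$\lambda_S-1=tB_S+Q_S,\qquad B_S=\sum_{j\le a<k}S_{jk}x_jx_k,$$

$$E_-Q_S^2=\det(I-t^2S^2)^{-1/2}-1-t^2q\le Ct^4q^2.$$

Gaussian hypercontractivity gives $E_-B_S^4\le81q^2$, and then Hölder's inequality gives $E_-|B_S|\ge q^{1/2}/9$. For any rule $\psi$,

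$$4R(\psi)=E_-|\lambda_S-1|-E_-\{\psi(\lambda_S-1)\}\ge tq^{1/2}/9-t\sum S_{jk}\psi_{jk}-Ct^2q.$$

Here $\psi_{jk}=E_-(\psi x_jx_k)$, and $\sum\psi_{jk}^2\le1$ by Bessel's inequality.

Give the signs independent uniform priors. Changing one sign changes the law of the sample by at most $Cnt^2$ in Kullback–Leibler divergence, and so by at most $Cc_1$ in total variation. Thus $E\{E(S_{jk}\mid\text{data})^2\}\le E|E(S_{jk}\mid\text{data})|\le Cc_1$. By the Cauchy–Schwarz inequality, $E\sum S_{jk}\psi_{jk}\le(Cc_1q)^{1/2}$. For small $c_1$, the prior mean of $ER$ is therefore at least $ctq^{1/2}$. The bound for $EL$ follows from (1) and Jensen's inequality. ∎

*Proof of Theorem 3.* Within each class the true log odds are normal with variance at least one, so $\mathrm{pr}(|2p-1|\le t)\le Ct$. Where $\hat\psi\ne\psi_B$ we have $|2p-1|\le2|p-\hat p|$. Splitting according to whether $|2p-1|\le t$ gives

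$$R(\hat\psi)\le Ct^2+4E(p-\hat p)^2/t\le Ct^2+2L(\hat p)/t.$$

Take $t=\delta_n^{1/3}$ and apply Theorem 1.

For the lower bound put $q=d-m$ and $a=c_1\min\{1,(q/n)^{1/3}\}$, with $c_1\le1/2$. Let $X_2,\dots,X_m$ be independent standard normal variables, independent of everything else. With probability $1-a$, let $X_1$ be uniform on $[-1,1]\setminus[-a,a]$ and let the last $q$ coordinates vanish. With probability $a$, let one of the last $q$ coordinates, chosen uniformly, be uniform on $[-a,a]$, and let the other $q-1$ and $X_1$ vanish.

For any signs $s_1,\dots,s_q$, the projection $V=X_1+\sum_js_jX_{m+j}$ is uniform on $[-1,1]$. Let $H$ be the distribution function of the equal mixture of $N(-1,1)$ and $N(1,1)$. Put $Z_1=H^{-1}\{(1+V)/2\}$, and give $Y$ log odds $2Z_1$ conditionally on $X$. Given $Y$, the vector $(Z_1,X_2,\dots,X_m)$ is then normal with mean $(Y,0,\dots,0)$ and identity covariance, so the distribution is in the stated class.

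On the event that coordinate $m+j$ is chosen, $2p-1$ is an odd function of $s_jX_{m+j}$, with absolute value between $c|X_{m+j}|$ and $C|X_{m+j}|$. The contributions of this event to the excess risk of any rule under $s_j=1$ and $s_j=-1$ thus sum to at least $ca^2/q$. The divergence between the corresponding laws of the sample is at most $Cna^3/q$, so their total variation distance is at most $1/2$ for small $c_1$. Averaging over the signs and summing over $j$ gives $\sup ER\ge ca^2$. ∎

## APPENDIX 3

### Proof of Theorem 4

**Lemma A2.** *The construction (5) has the following properties.*

(i) *For each $y$, the density $f_\alpha$ of $T_\alpha(by+\xi)$ satisfies $\int|\partial f_\alpha/\partial\alpha|\le2+2\sigma$.*

(ii) *If $b=1$ and $\sigma\le1/2$, the minimal risk under $P_0$ exceeds that under $P_s$ by at least $c_0\sigma^2$, for an absolute constant $c_0>0$. This holds for misclassification loss and for the squared-error loss $\{1(Y=1)-\hat p\}^2$.*

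(iii) *For fixed $b$, the Bayes error under $P_0$ tends to $1/2$ as $\sigma\to\infty$.*

*Proof.* For (i), put $t=T_\alpha^{-1}(x)$, $v=t/(2\sigma)+\alpha$ and $J=1+\frac12\cos v\ge\frac12$. Then $f_\alpha(x)=\phi(t-by)/J$, while $\partial t/\partial\alpha=-\sigma(\cos v)/J$ and $\partial v/\partial\alpha=1/J$. Hence $|\partial\log f_\alpha/\partial\alpha|\le2\sigma|t-by|+2$. Integrate against $f_\alpha$.

Under $P_0$ we have $X_1=bY+\xi+U$, where $U$ is $\sigma$ times the sine of a uniform phase independent of $(Y,\xi,\Xi)$. The other predictors are uninformative. Part (iii) follows because $U/\sigma$ has a fixed density and translation is continuous in $L_1$.

For (ii), the density of $\xi+U$ is symmetric. Its logarithm has second derivative $-1+\mathrm{var}(U\mid\xi+U)<0$. The Bayes rule under $P_0$ is therefore $\mathrm{sign}(X_1)$. Since $\Phi''\ge1/6$ on $[-3/2,-1/2]$, its error satisfies

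$$E\Phi(-1+U)\ge\Phi(-1)+\sigma^2/24.$$

For squared error, write $h(t)=1/\{1+\exp(-2t)\}$. The difference of the minimal risks is $E[\mathrm{var}\{h(X_1-U)\mid X_1\}]$, computed under $P_0$. On $[-3/2,3/2]$, both $h'$ and the density of $Y+\xi$ are bounded above and away from zero. For $|X_1|\le1$, the conditional law of $U$ thus dominates a fixed positive multiple of its unconditional law, and the conditional variance is at least $c\sigma^2$. The event $|X_1|\le1$ has probability bounded away from zero. ∎

We use the main theorem of Bruna et al. (2021), rescaled to standard normal variables and phases in radians.

*Continuous learning with errors.* Let $\omega=\{8\pi(d-1)\}^{1/2}$, and let $\nu=\nu(d)\in(0,1)$ have $1/\nu$ polynomially bounded. Consider independent pairs $(\Xi,\alpha)$ with $\Xi\sim N(0,I_{d-1})$. Under the null hypothesis, $\alpha$ is uniform and independent of $\Xi$. Under the alternative, $\alpha=\omega s^T\Xi+\nu\zeta$ modulo $2\pi$, where $\zeta$ is independent standard normal noise and $s$ is a uniformly distributed unit vector common to all pairs. A polynomial-time test whose two error probabilities tend to zero yields a polynomial-time quantum algorithm approximating the shortest vector length within a polynomial factor.

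*Proof of Theorem 4.* Use this value of $\omega$. For (a), take $b=\rho=1$, so that $\sigma^2=1/\{32\pi(d-1)\}$. Choose $c$ so that $c/d\le c_0\sigma^2/2$, and put $\Delta=c_0\sigma^2/2$.

For (b), choose $b$ with $\Phi(-b)\le\eta$. Then use Lemma A2(iii) to choose $\sigma$ so that the Bayes error under $P_0$ is at least $1/2-\eta/2$, and put $\Delta=\eta/2$. For large $d$ we have $\rho\le1$ and $\rho b\le1$. Also $3/\rho^2\le C_\eta d$, so every $P_s$ belongs to the class in (b).

Let $e_0$ be the Bayes error under $P_0$. In either case, a procedure contradicting the theorem has expected error at most $e_0-\Delta$ under every $P_s$. Stop it at its polynomial time bound, with an arbitrary answer if necessary. Under $P_0$ its expected error is at least $e_0$.

Suppose that it uses at most $n$ observations. Put $J=\lceil d/\Delta^2\rceil$ and $\nu=1/\{dJ(n+1)\}$. Given $J(n+1)$ pairs $(\Xi,\alpha)$, generate $Y$ and $\xi$ for each pair and form $X$ by (5). This requires no knowledge of $s$.

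Under the null hypothesis the result is a sample from $P_0$. Under the alternative, Lemma A2(i) shows that, given $s$, it is within total variation distance $(1+\sigma)\nu J(n+1)\to0$ of a sample from $P_s$.

Split the sample into $J$ blocks. In each block, train on $n$ observations and test on the last. Reject the null hypothesis if the proportion of errors is below $e_0-\Delta/2$. By Hoeffding's inequality both error probabilities tend to zero. The test takes polynomial time, contrary to Assumption 1.

The last assertion of (a) follows by taking $n$ to be a sufficiently large power of $d$, using (1) in the case of $EL$. ∎

## APPENDIX 4

### Proof of Theorem 5

*Part (a).* Take $b=\rho=1$, $\sigma^2=3\varepsilon/c_0$ and $\omega=1/(2\sigma)$. A cap $\{s:s^Ts_0\ge1/2\}$ on the unit sphere of $R^{d-1}$ has relative area at most $\exp\{-(d-1)/8\}$. Since $d\ge1/\varepsilon$, for a small absolute $c_1$ there is a set $\mathcal S$ of unit vectors, at mutual distances at least one, with

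$$|\mathcal S|=\lfloor\exp(c_1/\varepsilon)\rfloor\le\exp(\omega^2/2).$$

Write $E_s$ and $E_0$ for expectations under $P_s$ and $P_0$. We claim that, whenever $|f|\le1$,

$$\sum_{s\in\mathcal S}(E_sf-E_0f)^2\le60.\tag{A7}$$

Let $F(\Xi,\alpha)$ be the mean of $f(X,Y)$ over $(Y,\xi)$ in (5). By Lemma A2(i), it is Lipschitz in $\alpha$ with constant 3. Its Fourier coefficients in $\alpha$ therefore satisfy $\sum_ll^2|F_l(\Xi)|^2\le9$, and its Fourier series converges absolutely and uniformly. Thus

$$E_sf-E_0f=\sum_{l\ne0}E\{F_l(\Xi)\exp(\mathrm{i}l\omega s^T\Xi)\}.$$

For fixed $l\ne0$, consider the Gram matrix of the functions $\exp(\mathrm{i}l\omega s^T\Xi)$, $s\in\mathcal S$. It has unit diagonal and off-diagonal entries $\exp(-l^2\omega^2|s-s'|^2/2)\le1/|\mathcal S|$, so its norm is at most 2. By the Cauchy–Schwarz inequality, the sum in (A7) is at most

$$\Big(\sum_{l\ne0}l^{-2}\Big)\,2\sum_ll^2E|F_l|^2\le6\pi^2<60.$$

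Run the procedure with the answer $E_0f$ to every query, and condition on its internal randomness. By (A7), at most $60T/\tau^2$ vectors $s$ make one of these answers inadmissible. Apply (A7) also to the misclassification or squared-error loss of the output. At most $60/\varepsilon^2$ vectors $s$ give this loss a mean that differs from its mean under $P_0$ by more than $\varepsilon$.

For every other $s$, Lemma A2(ii) shows that the excess loss under $P_s$ is at least $2\varepsilon$. For squared error, this implies $L\ge4\varepsilon$.

Now let the answers under $P_s$ be $E_0f$ whenever that is admissible, and $E_sf$ otherwise. Averaging the probability of success over $\mathcal S$ gives

$$2/3\le60(T/\tau^2+1/\varepsilon^2)/|\mathcal S|.$$

This proves (a) for sufficiently small $\varepsilon_0$.

*Part (b).* We use low-degree polynomial approximation, in the spirit of Kalai et al. (2008). Let $k\ge1$ and $V_j=w_j^TX$. In each class $E|V_j|^{2k}\le(Ck)^k$, since $|V_j|\le M|Z_j|$.

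Put $A=(C_1k)^{1/2}$, with $C_1$ a large constant depending only on $M$. By Jackson's theorem there is a polynomial $q_j$ of degree at most $k$ with $|g_j-q_j|\le CA/k$ on $[-A,A]$. Outside this interval, the extremal property of Chebyshev polynomials gives $|g_j(v)-q_j(v)|\le CA(2|v|/A)^k$. For sufficiently large $C_1$, in each class,

$$E\{g_j(V_j)-q_j(V_j)\}^2\le CA^2/k^2+CA^24^{-k}\le C/k.\tag{A8}$$

The true log odds are $\beta_0+\beta^TZ$, with $|\beta|\le C$ and $|\beta_0|\le Cd^{1/2}$. Put $f=\sum_j\beta_j\{g_j(V_j)-q_j(V_j)\}$. For a normal vector with correlation matrix $Q$,

$$\mathrm{var}\sum_jf_j(Z_j)\le\lambda_{\max}(Q)\sum_j\mathrm{var}f_j(Z_j).$$

To see this, expand in Hermite polynomials. The terms of degree $l$ have the $l$th entrywise power of $Q$ as covariance matrix, and its largest eigenvalue is at most $\lambda_{\max}(Q)$ by the Schur product theorem.

With (A8), this gives $\mathrm{var}_\pm(f)\le C/k$ in the two classes. The chi-squared divergence between the classes is at most $\exp(M^2)-1$, so also $(E_+f-E_-f)^2\le C/k$. Hence the polynomial

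$$\beta_0+E_-f+\sum_j\beta_jq_j(w_j^Tx)\tag{A9}$$

approximates the log odds with mean squared error at most $C/k$. The logistic loss has second derivative at most $1/4$, so the corresponding posterior has $L\le C/k$. Take $k=\lceil C/\varepsilon\rceil$ so that this is at most $\varepsilon/2$.

Let $\chi(x)$ be the vector of the $D\le(d+1)^k$ monomials of degree at most $k$. Then

$$E|\chi(X)|^2\le E(1+|X|^2)^k\le G^2,\qquad G^2=(Cdk)^k.$$

Expanding $q_j$ in Chebyshev polynomials on $[-A,A]$ shows that the absolute values of its coefficients sum to at most $C^k$. The coefficient vector $b^*$ of (A9) therefore has norm at most $B=(Cd)^k$.

The risk $\mathcal L(b)=E\log[1+\exp\{-Yb^T\chi(X)\}]$ is convex, and differs by a constant from $L$ evaluated at the corresponding posterior. Run projected gradient descent on the ball of radius $B$, starting at zero, with step size $h=B/(GJ^{1/2})$ and gradient estimates $v_1,\dots,v_J$. Expanding $|b_{t+1}-b^*|^2$ and summing gives

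$$\sum_{t\le J}v_t^T(b_t-b^*)\le B^2/(2h)+(h/2)\sum_{t\le J}|v_t|^2.$$

If each $v_t$ is computed from a new observation, it is conditionally unbiased and $E|v_t|^2\le G^2$. The average iterate $\bar b$ then satisfies $E\mathcal L(\bar b)-\mathcal L(b^*)\le BG/J^{1/2}$.

With statistical queries, truncate each coordinate of the integrand of the gradient at $\pm G\tau^{-1/2}$ and rescale it to $[-1,1]$. One query then gives that coordinate to within $2G\tau^{1/2}$. For $\tau\le1/(4D)$ we have $|v_t|\le2G$, and so

$$\mathcal L(\bar b)-\mathcal L(b^*)\le3BG/J^{1/2}+4BG(D\tau)^{1/2}.$$

In both cases the bound is at most $\varepsilon/2$ for suitable $J$ and $\tau$ with $JD$ and $1/\tau$ at most $(d/\varepsilon)^{C/\varepsilon}$. ∎

## REFERENCES

- AMATO, U., ANTONIADIS, A. & GRÉGOIRE, G. (2003). Independent component discriminant analysis. *Int. Math. J.* **3**, 735–53.
- BARRON, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, Ed. T. M. Cover and B. Gopinath, pp. 85–91. New York: Springer.
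- BRUNA, J., REGEV, O., SONG, M. J. & TANG, Y. (2021). Continuous LWE. In *Proc. 53rd ACM Symp. Theory of Computing*, pp. 694–707.
- BUBECK, S., LEE, Y. T., PRICE, E. & RAZENSHTEYN, I. (2019). Adversarial examples from computational constraints. In *Proc. 36th Int. Conf. Machine Learning*, pp. 831–40.
- CAI, T. T. & ZHANG, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**, 1537–68.
- CATONI, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Berlin: Springer.
- CATONI, O. (2007). *PAC-Bayesian Supervised Classification*. Beachwood, Ohio: Institute of Mathematical Statistics.
- COVER, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM J. Appl. Math.* **15**, 434–9.
- DIAKONIKOLAS, I., KANE, D. M. & STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symp. Foundations of Computer Science*, pp. 73–84.
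- FRIEDMAN, J. H. & STUETZLE, W. (1981). Projection pursuit regression. *J. Am. Statist. Assoc.* **76**, 817–23.
- HAN, F., ZHAO, T. & LIU, H. (2013). CODA: High dimensional copula discriminant analysis. *J. Mach. Learn. Res.* **14**, 629–71.
- KALAI, A. T., KLIVANS, A. R., MANSOUR, Y. & SERVEDIO, R. A. (2008). Agnostically learning halfspaces. *SIAM J. Comput.* **37**, 1777–805.
- KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. Assoc. Comput. Mach.* **45**, 983–1006.
- LIN, Y. & JEON, Y. (2003). Discriminant analysis through a semiparametric model. *Biometrika* **90**, 379–92.
- MA, J. & SUN, Z. (2007). Copula component analysis. arXiv:cs/0703095.
- MAI, Q. & ZOU, H. (2015). Sparse semiparametric discriminant analysis. *J. Mult. Anal.* **135**, 175–88.
- MAMMEN, E. & TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27**, 1808–29.
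- SONG, M. J., ZADIK, I. & BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems* **34**.
- ZHANG, L., WANG, B., WANG, L., ZHOU, W. & ZOU, H. (2026). A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827.
- ZHAO, Y. & WEGKAMP, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.
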